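# Which Betti numbers does a random Delaunay complex estimate? A threshold at degree five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ independent points on a smooth closed $d$-manifold $S$, with a density between two positive constants, and form their intrinsic or restricted Delaunay complex. We prove that for every $d\ge7$ this complex has, with probability tending to one, the homology and homotopy groups of $S$ in degrees $0$ to $5$. In high dimension the number $5$ is optimal. Suppose that $d\ge57$ and that $S$ has non-constant sectional curvature (intrinsic case) or is a hypersurface other than a round sphere (restricted case). Then every Betti number of degree $6\le j\le d$ tends to infinity in probability, and has size $N^{1-4/(j-1)+O(1/d)}$. The first part gives the upper bounds and the second constructs the spurious holes.

## 1 Introduction

### 1.1 Delaunay complexes on a manifold

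Let $S$ be a compact connected $C^\infty$ manifold of dimension $d$, without boundary. Let $X_1,\dots,X_N$ be independent points of $S$, called *sites*, whose common density lies between two positive constants. For a nonempty set $\tau$ of sites, let $V(\tau)$ be the set of points of $S$ that have every element of $\tau$ as a nearest site. The Delaunay complex is
$$T=\{\tau: V(\tau)\neq\emptyset\}.$$
Two distances are in common use, and we treat both.

- **Intrinsic case.** $S$ is Riemannian and carries its geodesic distance.
- **Restricted case** [11]. $S\subset\mathbb R^D$ carries the Euclidean distance. Then $T$ is a subcomplex of the Delaunay complex in $\mathbb R^D$.

On surfaces, $T$ triangulates $S$ for dense generic samples [3, 12]. The same was announced in all dimensions [13], but it fails for $d\ge3$ [8, 10], and even the homotopy type can be wrong [16]. These counterexamples are specially arranged point sets.

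### 1.2 Estimating the topology of a support

Aaron [1] proposed to estimate a support by a single $d$-dimensional subcomplex of the Delaunay complex, and to read off its topology without persistence. She was concerned with "undesirable holes", and asked whether the Betti numbers converge, and at what speed. Her construction replaces $S$ locally by estimated tangent planes. The restricted complex $T$ is its ideal counterpart, in which $S$ itself is used. We answer her questions for $T$ in high dimension.

The usual positive results in arbitrary dimension change the complex. They use Čech complexes [6, 15], or perturb or weight a sparse sample [2, 7]. Here the sample is left as it is, with all its nearly degenerate simplices.

### 1.3 The results

Betti numbers $\beta_j$ are taken over any fixed field. The manifold is fixed and $N\to\infty$. Write $K$ for the sectional curvature and $\mathrm{II}$ for the second fundamental form. The lower bound needs one hypothesis.

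**(C)** For some $o\in S$ and some unit vector $\nu\in T_oS$, the function $K(\nu,\xi)$ (intrinsic case) or $\langle \mathrm{II}(\nu,\nu),\mathrm{II}(\xi,\xi)\rangle$ (restricted case) is not constant on the unit tangent vectors $\xi\perp\nu$.

Section 2 proves that, for every $d\ge7$ and every $S$, the complex $T$ has the topology of $S$ up to degree $5$ with probability tending to one. It also bounds the higher Betti numbers.

Section 3 proves that, under (C) and for $d\ge57$, all the Betti numbers $\beta_6(T),\dots,\beta_d(T)$ diverge. The upper and lower exponents differ by at most $13/d$.

Section 4 gives examples, and Section 5 lists what remains open.

## 2 Upper bound for the probability of an undesirable hole

### 2.1 Introduction

Here is where the number $5$ comes from. At the scale $N^{-1/d}$ of the sample, curvature changes distances by a relative amount $N^{-2/d}$. It can create holes when more than $d$ sites lie this close to a $(d-2)$-sphere. Each extra site costs a factor $N^{-4/d}$ in probability, so the sample contains such clusters with up to about $d/4$ extra sites. A hole of degree $j$ turns out to need about $d/(j-1)$ of them.

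Counting nearly cospherical configurations in a random sample goes back to Benjamini and Schramm [5]. The difficulty here is that degeneracies of order proportional to $d$ do occur, on many scales, and must be shown to be harmless.

### 2.2 Theoretical study

**Hypotheses, definitions and notation.**

- We assume $d\ge7$. Constants and $O(\cdot)$ depend only on $S$ and the density bounds. We write $u\lesssim v$ if $u\le(\ln N)^Cv$ for large $N$.

- Near $o\in S$ we use normal coordinates (intrinsic case) or the projection on $T_oS$ (restricted case), magnified by $1/h$. Put $\eta=h^2$. The squared distance, divided by $h^2$, becomes
$$c(z,x)=|z-x|^2+\eta E(z,x).$$
By Taylor's formula, $E=O(|z|^4+|x|^4)$, and each derivative of $E$ is bounded on bounded sets, uniformly in $o$ and $h$. As $h\to0$, $E$ converges on bounded sets, uniformly in $o$, to
$$E_o(z,x)=-\tfrac13K(z,x)\,|z\wedge x|^2\quad\text{or}\quad \tfrac14|\mathrm{II}(z,z)-\mathrm{II}(x,x)|^2. \tag{1}$$

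- In this section $h=(C_0\ln N/N)^{1/d}$, and all points stay in a bounded part of a chart. Let $\mathcal G$ be the event that every ball of radius $h$ in $S$ contains at least one site and at most $C_1\ln N$ sites. For suitable $C_0,C_1$, Chernoff's bound gives $P(\mathcal G^c)=O(1/N)$.

- A *sphere* is a point $p=(z,t)\in\mathbb R^{d+1}$. Put $g_x(p)=c(z,x)-|z|^2-t$. As a function of $p$, it has gradient $(-2x,-1)+O(\eta)$ and Hessian $O(\eta)$.

- A *relation* on a finite set $A\subset\mathbb R^d$ is a vector $\lambda\in\mathbb R^A$ with $|\lambda|_\infty=1$, $\sum\lambda_x=0$ and $\sum\lambda_xx=O(\eta)$.

We begin with two volume estimates. All index sets in them have bounded size.

**Lemma 1.** *Let $A$ carry a relation, let $g_x(p)=0$ on $A$, and let $q=d+1-|A|\ge0$. Let $U$ be a set of more than $q$ other indices, with $g_x(p)=O(t_x)$ on $U$. Dummy indices with $g_x\equiv0$ are allowed. Let $J\subset U$ index the $q$ smallest $t_x$, and let $w$ be the next smallest. Assume $w=O(1)$ and $\eta w=O(t_x)$ on $U$. Then the spheres $\tilde p$ satisfying*
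$$|\tilde p-p|\le w/10,\qquad g_x(\tilde p)=O(\eta w)\ \text{on }A,\qquad g_x(\tilde p)=O(t_x)\ \text{on }U$$
*fill a volume at least a constant times $(\eta w)^{|A|}\eta^{-1}\prod_Jt_x$.*

*Proof.* Remove from $A$ a point whose coefficient in the relation is $\pm1$. Require $|\nabla g_x(p)\cdot(\tilde p-p)|$ to be at most $\eta w$ on the rest of $A$, and at most $t_x$ on $J$.

These $d$ slabs meet the ball of radius $w/10$ in a volume at least a constant times $w(\eta w)^{|A|-1}\prod_Jt_x$. To see this, cut the ball of half that radius along translates of the slabs of half the width, and translate the largest piece to $p$.

The relation gives the linear bound at the removed point, and $|\tilde p-p|\le w$ gives it on $U\setminus J$. The Taylor remainders are $O(\eta w^2)$. ∎

**Lemma 2.** *Let $C_1,C_2,C_3$ be index sets, and let*
$$I_1\subset C_1,\quad I_2\subset C_1\cap C_2,\quad J_1\subset C_1\setminus C_2,\quad J_2\subset (C_1\cap C_2)\setminus C_3$$
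*be disjoint. Assume $|J_1|,|J_2|<n$, $|C_2|+|J_1|\le n+1$ and $|C_3|+|J_2|\le n+2$. Let $0<\theta\le1$ and $\alpha_x\ge\theta$.*

*Consider the families $(y_x)$, in a fixed ball of $\mathbb R^n$, for which there are $\lambda^i\in\mathbb R^{C_i}$ with*
$$|\lambda^i|_\infty=1,\quad \sum_x\lambda^i_xy_x=O(\theta)\quad(i=1,2,3),\qquad \lambda^i_x=O(\alpha_x)\ \text{on }I_i\quad(i=1,2).$$
*If $J_2=\emptyset$, the vector $\lambda^3$ is not required. These families have volume*
$$O\Big(\ln^2(2/\theta)\ \theta^{\,n+1-|C_1|+|J_1|+(|J_2|-1)_+}\prod_{I_1\cup I_2}\alpha_x\Big).$$

*Proof.* Suppose $J_2\ne\emptyset$. After adding new indices we may assume $|C_2|=n+1-|J_1|\ge2$ and $|C_3|=n+2-|J_2|\ge3$. Extend the $\lambda^i$ by zero. Let $\kappa_2$ be the distance from $\lambda^2$ to $\mathbb R\lambda^1$, and $\kappa_3$ the distance from $\lambda^3$ to the span of $\lambda^1,\lambda^2$.

Given one solution, we may multiply each $\lambda^i$ by a number in $[1,2]$ and change its coordinates by at most $\theta/2$. The conditions persist with other constants, and the norms remain of order one. This produces a volume of order $\prod_i\theta^{|C_i|-1}$ of solutions. Since $|C_2|\ge2$ and $|C_3|\ge3$, a fixed proportion of them have $\kappa_2,\kappa_3\ge c\theta$. We split these into $O(\ln^2(2/\theta))$ dyadic classes of $(\kappa_2,\kappa_3)$ and apply Fubini's theorem.

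For fixed $(\lambda^i)$, some $3\times3$ minor has order $\kappa_2\kappa_3$. The admissible $(y_x)$ therefore have volume $O\big((\theta^3/\kappa_2\kappa_3)^n\big)$.

It remains to bound the volume of a dyadic class. There is a bounded $b\in\kappa_2\mathbb Z$ such that $v=(\lambda^2-b\lambda^1)/\kappa_2$ is bounded. There are then bounded $b_1,b_2\in\kappa_3\mathbb Z$ with $\lambda^3=b_1\lambda^1+b_2v+O(\kappa_3)$. This makes $O(\kappa_2^{-1}\kappa_3^{-2})$ choices. Both $|b|+\kappa_2$ and $|b_1|+|b_2|+\kappa_3$ are bounded below.

Once $b,b_1,b_2$ are fixed, the constraints separate over $x$. Each $x\in C_2$ contributes a factor $\kappa_2$, and each $x\in C_3$ a factor $\kappa_3$. There are four further constraints:

- on $I_1$, $\lambda^1_x=O(\alpha_x)$;
- on $I_2$, $b\lambda^1_x+\kappa_2v_x=O(\alpha_x)$;
- on $J_1$, $b\lambda_x^1=O(\kappa_2)$;
- on $J_2$, $b_1\lambda^1_x+b_2v_x=O(\kappa_3)$.

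They contribute additional factors $\alpha_x$, $\alpha_x$, $\kappa_2$ and $\kappa_3$ respectively. So the class has volume $O\big((\kappa_2\kappa_3)^n\prod\alpha_x\big)$. The $\kappa_i$ cancel, and the remaining exponent of $\theta$ is $3n-\sum(|C_i|-1)$, as claimed.

If $J_2=\emptyset$, omit $\lambda^3$ throughout. ∎

**Sweeping the complex.** Fix a chart and a constant $R_0$, and work on $\mathcal G$. Choose $z_*$ uniformly in the unit ball, independently of the sample, and put $f(z)=|z-z_*|^2$. For $0\le R\le R_0$, let $T(R)$ consist of the $\tau$ for which $V(\tau)$ meets $\{f\le R^2\}$.

Let $A(z)$ be the set of sites nearest to $z$. Let $p(z)$ be the sphere centred at $z$ through these sites, so that $g_x(p(z))\ge0$ for all sites, with equality exactly on $A(z)$. Almost surely the following two properties hold.

- For every $z$, the gradients $\nabla g_x$, $x\in A(z)$, are independent. In particular $|A(z)|\le d+1$. This follows from Sard's theorem with the sites as parameters, because $\nabla_xc\ne0$ for $x\ne z$.
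- For $\tau\in T(R_0)$, the function $f$ has a unique minimiser $z_\tau$ on $V(\tau)$, and distinct minimisers have distinct values. Indeed, almost every point has a unique nearest point in each of the sets $V(\tau)\cup V(\tau')$.

Order the finite set $Z$ of these minimisers by $f$, writing $\prec$. Its first element is $z_*$. At each $z\in Z$ there are unique Lagrange multipliers with
$$\nabla f=\sum_{x\in A(z)}\lambda_x(z)\nabla g_x,\qquad\text{and hence}\qquad\sum\lambda_x(z)=0.$$
Put $B(z)=\{x:\lambda_x(z)<0\}$. For $x\in B(z)$, we can increase $g_x$ while keeping the other equalities, and this decreases $f$. Therefore
$$\tau\subset A(z),\ \ B(z)\not\subset\tau\quad\Longrightarrow\quad\tau\subset A(z')\ \text{ for some } z'\prec z.\tag{2}$$

This is the mechanism of line shellings [9] and of the Morse theory of Euclidean Delaunay complexes [4]. With curvature, a face containing $B(z)$ may also have appeared earlier. We handle this by a recursion in the spirit of Lyubeznik's resolution [14].

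For a sequence $z_0\succ\dots\succ z_m$ in $Z$, put
$$B_i=\bigcup_{a\le i}B(z_a),\qquad F_i=\bigcap_{a\le i}A(z_a)\setminus B_i.$$
The sequence is a *chain* if $B_m\subset A(z_a)$ for all $a$, and $F_i\ne\emptyset$ for $i<m$. A chain is *terminal* if $F_m=\emptyset$. Its *degree* is $m+|B_m|-1$.

**Lemma 3.** *If no terminal chain has degree at most $j$, then every $T(R)$, $R\le R_0$, is $j$-connected.*

*Proof.* Keep only the points of $Z$ with $f\le R^2$. For a non-terminal chain $z_0,\dots,z_i$, let
$$L=\{\rho\subset F_i:\ B_i\cup\rho\subset A(z)\text{ for some }z\prec z_i\}.$$
For the empty chain, take $i=-1$, $B_{-1}=\emptyset$, $F_{-1}$ the whole sample, and $L=T(R)$.

We show by descending induction that $L$ is void or $n$-connected, where $n=j-i-1-|B_i|$. Here $\{\emptyset\}$ is the $(-1)$-sphere, $(-1)$-connected means having a vertex, and nothing is required for $n\le-2$.

Build $L$ by adding in increasing order the simplices $\Delta=A(z)\cap F_i$, for $z\prec z_i$ with $B_i\subset A(z)$. Let $L^-$ be the part built before $z$. If $B(z)\not\subset B_i\cup F_i$, then (2) shows that nothing is added. Otherwise $z=z_{i+1}$ extends the chain, and $\Delta=\sigma\sqcup F_{i+1}$ with $\sigma=B(z)\setminus B_i$.

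If the extended chain is terminal, the hypothesis gives $|\sigma|\ge n+2$. By (2), all proper faces of $\sigma$ lie in $L^-$. So we attach at most one cell, of dimension at least $n+1$, which preserves $n$-connectedness. If $L^-$ is void, then $\sigma=\emptyset$ and $n\le-2$.

If the extended chain is not terminal, let $L'$ be its complex. By (2),
$$\Delta\cap L^-=(\partial\sigma*F_{i+1})\cup(\sigma*L').$$
When $L'$ is void, either $\sigma=\emptyset$ and $\Delta$ is the first simplex, or this intersection is a cone. When $L'$ is not void, the intersection has the homotopy type of the $|\sigma|$-fold suspension of $L'$, so it is $(n-1)$-connected by induction. In each case $L^-\cup\Delta$ is $n$-connected. ∎

**Lemma 4.** *Let $z'\prec z$ and $B(z)\subset A(z')$. Then $\mu=\lambda(z)/|\lambda(z)|_\infty$ is a relation on $A(z)$, and*
$$\mu_x\,g_x(p(z'))=O(\eta|z-z'|^2)\qquad\text{for all }x\in A(z).$$
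*Moreover $|B(z)|\ge2$, unless two sites are at distance $O(\eta)$.*

*Proof.* Write $\lambda=\lambda(z)$, which is nonzero since $z\ne z_*$. Fix $e\in B(z)$. Put $\|\lambda\|=\sum|\lambda_x||x-e|$, $\ell=|z-z'|$ and $\Phi=\sum\lambda_xg_x$. Since $\sum\lambda_x=0$, the function $\sum\lambda_xE(\cdot,x)$ has $C^2$ norm $O(\|\lambda\|)$.

Every term of $\Phi(p(z'))$ is nonnegative, and $f(z')<f(z)$. Hence
$$0\le\Phi(p(z'))=\nabla f(z)\cdot(z'-z)+O(\eta\|\lambda\|\ell^2)\le-\ell^2+O(\eta\|\lambda\|\ell^2).$$
This bounds each term, and also gives $1=O(\eta\|\lambda\|)$. As $\nabla f$ is bounded, the multiplier equation now yields $\sum\lambda_xx=O(\eta\|\lambda\|)$. The first two assertions follow.

Combining the last estimate with $\Phi(p(z))=0$ gives $\sum\lambda_x|x-e|^2=O(\eta\|\lambda\|)$. If $B(z)=\{e\}$, all these terms are nonnegative, so $|x-e|=O(\eta)$ for some $x\neq e$. ∎

The next lemma is the main estimate.

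**Lemma 5.** *Let $5\le j\le d$ and*
$$k=\min\Big(\Big\lceil\frac{2(d-1)}{j-1}\Big\rceil,\ d-j+1\Big).$$
*The probability that $\mathcal G$ holds and some $T(R)$, $R\le R_0$, is not $j$-connected is $\lesssim\eta^{k+1}$.*

*Proof.* Note that $k\le d-4$. The chart contains two sites at distance $O(\eta)$ with probability $\lesssim\eta^d$, and we discard that event.

*Step 1: reduction to two spheres and two relations.* Lemma 3 gives a terminal chain with $m+|B_m|\le j+1$. We have $m\ge1$ because the multipliers sum to zero. Lemma 4 then gives $|B_0|\ge2$, so $m\le j-1$.

The sets $M_i=F_{i-1}\setminus A(z_i)$ partition $A(z_0)\setminus B_m$. With $A_0=A(z_0)$, this gives
$$|M_1|+\dots+|M_m|+(d+1-|A_0|)\ge d-j+m.$$
If $m\ge2$, let $i<i'$ index the two largest $M_i$. If $m=1$, take $i=0$ and $i'=1$. Put
$$z=z_i,\quad z'=z_{i'},\quad A=A(z),\quad A'=A(z'),\quad M=A_0\setminus A,\quad M'=M_{i'}.$$
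Then $M'\subset(A_0\cap A)\setminus A'$. Since $2(d-j+m)/m\ge2(d-1)/(j-1)$, in both cases
$$|M|+|M'|+(d+1-|A_0|)\ge k.\tag{3}$$

Choose three *anchors* in $(A_0\cap A)\setminus M'$, two of them in $B_0\subset A'$. The set $A_0\cap A$ has a third element because $F_i\ne\emptyset$. If all candidates lie in $M'$, the left side of (3) equals $d-1$, and we may remove one of them from $M'$.

Now shrink $M$ and $M'$, if necessary, so that $q_0=k-|M|-|M'|$ satisfies $0\le q_0\le d+1-|A_0|$. Write $p=p(z)$ and $p'=p(z')$. Let $\ell$ be dyadic with $\ell\le|z-z'|<2\ell$. The two spheres share a site, so $|p-p'|=O(\ell)$.

Lemma 4 provides relations $\lambda^1$ on $A_0$ and $\lambda^2$ on $A$. Let $\alpha_x$ be the dyadic rounding up of $\max(\eta,|\lambda^1_x|)$ on $M$, and of $\max(\eta,|\lambda^2_x|)$ on $M'$. Lemma 4 and the trivial bounds give
$$g_x(p)=O(\eta/\alpha_x)\ \text{ on }M,\qquad g_x(p')=O(\ell\eta/\alpha_x)\ \text{ on }M'.\tag{4}$$

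At most $3(d+1)$ sites are involved, and the sample has intensity $O(\ln N)$ in the chart. The incidence pattern and the $\alpha_x$ take $\lesssim1$ values, and we fix them. It suffices to show that the admissible positions of these sites and of $z_*$ have volume $\lesssim\eta^{k+1}$.

*Step 2: three cases.* Call $z'$ *flat* if $|\lambda(z')|_\infty>1/\eta$. In that case its normalised multipliers form a relation $\lambda^3$ on $A'$. Put $q=d+1-|A|$ and $q'=d+1-|A'|$. We distinguish:

- **(a)** $M'=\emptyset$, or $z'$ is flat and $|A\cup A'|\le d+1$;
- **(b)** $M'\ne\emptyset$, $z'$ is flat and $|A\cup A'|>d+1$;
-1em
- **(c)** $M'\neq\emptyset$ and $z'$ is not flat.

We apply Lemma 1 at $p$, with $t_x=\eta/\alpha_x$ on $M$.

In case (a), $U$ consists of $M$ and $d+1$ dummies with $t_x=1$. In cases (b) and (c), $U$ contains $M\cup(A'\setminus A)$, with $t_x=\ell$ on $A'\setminus A$; we take the smaller tolerance where both apply. In case (c) we add $q'$ dummies with $t_x=\ell$. In cases (b) and (c), more than $q$ tolerances are at most $\ell$, so $w\le\ell$.

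Let $J$ be as in Lemma 1, and put $J_1=J\cap M$.

Next put $U'=A\setminus A'$, with $t'_x=\ell\eta/\alpha_x$ on $M'$ and $t'_x=\ell$ elsewhere. In case (b) we have $|U'|>q'$, so Lemma 1 applies at $p'$ and gives $J'$ and $w'$. Define
$$J_2=M'\ \text{ in (a)},\qquad J_2=J'\cap M'\ \text{ in (b)},\qquad J_2=\emptyset\ \text{ in (c)}.$$
Finally let $I_1=M\setminus J_1$, $I_2=M'\setminus J_2$ and $I=I_1\cup I_2$.

*Step 3: coordinates for the sites.* In cases (b) and (c), fix spheres $\tilde p,\tilde p'$ whose centres are at distance of order $\ell$. For a site $x$, put $a=g_x(\tilde p)$ and $a'=g_x(\tilde p')$.

Up to an additive constant and a factor of order $\ell$, the function $a'-a$ is a smooth $O(\eta)$ perturbation $\zeta$ of a Euclidean coordinate of $x$. The Morse lemma with parameter $\zeta$ gives complementary coordinates $y\in\mathbb R^{d-1}$ in which $a=|y|^2+\chi(\zeta)$ for some function $\chi$. The map $x\mapsto(\zeta,y)$ is $O(\eta)$-close to an isometry in $C^1$. With $\omega=y/|y|$,
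$$dx=O(\ell^{-1})\,da\,da'\ |y|^{d-3}d\omega.\tag{5}$$
In case (a) we use $\tilde p$ alone. Then $y\in\mathbb R^d$ and $dx=O(1)\,da\,|y|^{d-2}d\omega$.

Put $n=d-2$ in case (a), and $n=d-3$ otherwise. By Archimedes' theorem, the measure $|y|^nd\omega$ on a sphere of $\mathbb R^{n+2}$ projects orthogonally to a constant density on a ball of $\mathbb R^n$. The constant does not depend on the radius.

*Step 4: the cost of the relations.* Fix the values of $a$, and of $a'$ if present, for all the sites. The relations also hold in the coordinates $y$.

Fix the anchors as well. Let $\rho$ be the least singular value of their three vectors $(1,y)$. Project orthogonally to $\mathbb R^n$ and translate, so that all anchors go to $0$. The other sites have bounded densities in $\mathbb R^n$.

If $\rho\ge C\eta$, each relation has norm at least $c\rho$ outside the anchors. After renormalising, Lemma 2 applies with $\theta$ of order $\eta/\rho$ and coefficient bounds of order $\alpha_x/\rho$. The sets $C_1,C_2,C_3$ are $A_0,A,A'$ without the anchors. The size conditions hold because $k<n$, $|A|+|J_1|\le d+1$ and $|A'|+|J_2|\le d+1$. Also $n+1-|C_1|\ge q_0$, with strict inequality in case (a).

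Since $q_0+|J_1|+|J_2|+|I|=k$, the resulting bound is $\lesssim\rho^{-k}\mathcal D$, where
$$\mathcal D=\eta^{k}\prod_I\frac{\alpha_x}\eta\ \ \text{in (a), (c)},\qquad \mathcal D=\eta^{k-1}\prod_I\frac{\alpha_x}\eta\ \ \text{in (b)}.\tag{6}$$
For $\rho<C\eta$ this bound is trivial.

If $\rho\le s$, one anchor lies within $O(s)$ of the line through the other two, which has measure $O(s^n)$. As $n>k$, the factor $\rho^{-k}$ is integrable. So the angles for which the relations exist have measure $\lesssim\mathcal D$.

*Step 5: the cost of the spheres.* We integrate over the approximate spheres of Lemma 1, divide by their volume, and exchange the integrals.

In case (a), the coordinates $a$ contribute $(\eta w)^{|A|}\prod_Ut_x$. The total volume is
$$\lesssim\eta\,\mathcal D\prod_{U\setminus J}t_x\lesssim\eta^{k+1}.$$

In case (b), the pairs $(\tilde p,\tilde p')$ have volume $O(\ell^{d+1})$. By (5), each site of $A\cup A'$ contributes $\ell^{-1}$ times the product of its two tolerances. Any other site of $M$ contributes $t_x$, because $a'-a=O(\ell)$. The total volume is
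$$\lesssim\eta^2\,\mathcal D\,\ell^{\,d+1-|A\cup A'|}\prod_{U\setminus J}t_x\prod_{U'\setminus J'}t'_x\ =\ \eta^2\,\mathcal D\prod_{U\setminus J}t_x\prod_{U'\setminus J'}\frac{t'_x}\ell\ \lesssim\ \eta^{k+1}.$$

In case (c), the randomness of $z_*$ replaces Lemma 1 at $p'$. Fix the sites and $\tilde p$. The vector $z_*-z'$ is normal to the $q'$-dimensional manifold of points equidistant from $A'$. The second fundamental form in this direction is $O(\eta|\lambda(z')|_\infty)=O(1)$, so the normal map has bounded Jacobian there.

By the area formula, the admissible $z_*$ have volume at most a constant times the $q'$-dimensional measure of the admissible $p'$. This is at most a constant times
$$\liminf_{\delta\to0}\delta^{-|A'|}\operatorname{vol}\{\tilde p':\ g_x(\tilde p')=O(\delta)\text{ on }A',\ \ g_x(\tilde p')=O(t'_x)\text{ on }U'\},$$
where $|\tilde p'-\tilde p|=O(\ell)$ and the centres are at distance of order $\ell$.

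Apply Fatou's lemma and integrate over the sites as in (b). Here $d+1-|A\cup A'|+|U'|=q'$, and the factor $\ell^{q'}$ is the product of the dummy tolerances. The total volume is
$$\lesssim\eta\,\mathcal D\prod_{U\setminus J}t_x\prod_{U'}\frac{t'_x}\ell\ \lesssim\ \eta^{k+1}.$$

It remains to sum over $\ell$ in cases (b) and (c). There are $O(\ln N)$ values $\ell\ge\eta^{k+1}$. The product over $U\setminus J$ contains the factor $w\le\ell$, so the smaller values together contribute $\lesssim\eta^{k+1}$. ∎

To compare $T$ with $S$, embed $S$ smoothly in a Euclidean space. Extend the inclusion of the sites linearly to $T$, and project onto $S$. On $\mathcal G$, for large $N$, this defines a map $\psi:T\to S$.

**Theorem 1.** *Let $d\ge7$, and let $S$ and the sample be as in Section 1.1.*

1. *With probability at least $1-N^{-1/d}(\ln N)^C$, for large $N$, the map $\psi$ induces isomorphisms on $\pi_j$ and $H_j$ for all $j\le5$.*
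2. *For $6\le j\le d$, with probability tending to one,*
$$0\le\beta_j(T)-\beta_j(S)\le N^{1-\frac4{j-1}+\frac1d}.$$

*Proof.* Work on $\mathcal G$. Small enough open neighbourhoods of the Voronoi cells still have nerve $T$, so a partition of unity gives a map $\varphi:S\to T$. The map $\psi\varphi$ moves points by $O(h)$ and is therefore homotopic to the identity. Thus $\psi_*$ is onto.

Fix $j\ge5$ and a deterministic $h$-dense set of $O(N)$ chart centres. Call a centre *bad* if one of its complexes $T(R)$, $R\le R_0$, is not $j$-connected.

We construct a homotopy from the inclusion of the $j$-skeleton to $\varphi\psi$, by induction on the dimension of a simplex $\tau$. The boundary of $\tau\times[0,1]$ is a sphere of dimension at most $j$, already mapped into simplices within $O(h)$ of $\tau$. These simplices lie in some $T(R)$ of the nearest centre, with $R$ bounded in terms of $\dim\tau$. If that centre is not bad, we extend the map inside $T(R)$. We choose $R_0$ larger than these finitely many radii.

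The construction succeeds except on simplices within $O(h)$ of a bad centre. By Lemma 5, the expected number of these is $\lesssim N\eta^{k+1}$.

For $j=5$ we have $k=\lfloor d/2\rfloor$, so $N\eta^{k+1}\lesssim N^{-1/d}$. When no centre is bad, the homotopy shows that $\psi_*$ is injective in degrees at most $5$. This proves the first part.

In general, $\varphi_*\psi_*$ fixes the class of every $j$-cycle that avoids the exceptional simplices. Hence $\beta_j(T)-\beta_j(S)$ is at most their number. Since $k+1\ge2(d-1)/(j-1)$, Markov's inequality proves the second part. ∎

## 3 Construction of undesirable holes

Assume (C), fix $6\le j\le d$, and put $r=\lceil d/(j-1)\rceil\ge2$. We use $d+r+2$ sites to produce the boundary of a $(j+1)$-simplex that does not bound in $T$.

### 3.1 A limit model

Take $o$ and $\nu$ from (C). Consider sites and centres of the form
$$x=(1+\tfrac12\eta w_x)\xi_x+\tfrac12\eta b_x\nu,\qquad z=\tfrac12\eta y+s\nu,\tag{7}$$
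where $\xi_x,y\in\nu^\perp$ and $|\xi_x|=1$.

By (1), $E_o(s\nu,\xi)$ is the sum of a function of $s$, a function of $\xi$, and a term $Q(\xi)s^2$. Here $Q$ is a quadratic form, which by (C) is not constant on the unit sphere of $\nu^\perp$. Shift $w_x$ to absorb the function of $\xi_x$. Then $(c(z,x)-c(z,x'))/\eta$ converges on bounded sets to $H_x-H_{x'}$, where
$$H_x(y,s)=w_x-\langle\xi_x,y\rangle-b_xs+Q(\xi_x)s^2 .$$
Call a site *active* at $(y,s)$ if it minimises $H_x(y,s)$.

**Lemma 6.** *There is such a model with two sites $a_+,a_-$ and $d+r$ other sites divided into $j$ columns, with a site $v_l$ in column $l$, having the following properties.*

1. *No $y\ne0$ satisfies $\langle\xi_{a_+},y\rangle=\langle\xi_{a_-},y\rangle\ge\langle\xi_x,y\rangle$ for all $x$.*
2. *Wherever $a_+$ and $a_-$ are both active, $|s|\le1/10$ and some column has no active site.*
3. *Every facet of $\Delta=\{a_+,a_-,v_1,\dots,v_j\}$ is exactly the active set at some point with $|s|\le1/10$, at which its $j$ defining equations have independent differentials.*

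*Proof.* **An array.** Consider real $r\times j$ arrays $G$ whose rows sum to $1$. Identify the last $r(j-1)-d\le j-2$ entries of row $r$ with the corresponding entries of row $1$. This leaves $d+r$ variables $G_x$ and an affine space $\mathcal A$ of dimension $d$. Put
$$m_a=\frac1r\sum_{i,l}l^aG_{il},\qquad W=m_2-m_1^2,\qquad\varepsilon=\frac1{4r}.$$

Suppose $G\ge0$ and $W=\varepsilon$. The column averages $\pi_l$ form a probability distribution with variance $\varepsilon$. That variance is at least $(1-\max\pi_l)/2$, so some $\pi_l\ge1-1/(2r)$. Thus
$$G\ge0,\ W=\varepsilon\quad\Longrightarrow\quad\text{all entries of some column are at least }1/2.\tag{8}$$

**Realising the array.** The form $Q$ has two distinct eigenvalues. Rotating the corresponding eigenvectors by $\pi/4$ gives an orthonormal basis of $\nu^\perp$ with $Q(e_1)=Q(e_2)$ and $Q(e_1,e_2)\ne0$. Subtracting a common multiple of $s^2$ from the $H_x$, we may assume $Q(e_1)=Q(e_2)=0$. Give $a_\pm$ the direction $\pm e_1$, with $H_{a_\pm}=\mp y_1$.

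The array with entries $(-1)^l\binom{j-1}{l-1}$ is a direction in $\mathcal A$ that preserves $m_1,m_2$ and changes every variable. Choose affine coordinates $(u_2,\dots,u_{d-1},m_1,m_2)$ on $\mathcal A$ with this direction as $\partial/\partial u_2$. For small $\delta>0$, parametrise $\{W=\varepsilon\}$ by
$$u_2=y_2/\delta^3,\qquad u_i=y_i/\delta^2\ \ (i\ge3),\qquad m_1=s/\delta,\qquad m_2=\varepsilon+s^2/\delta^2 .$$
After multiplication by a positive number, $G_x$ has coefficient $\pm1$ on $y_2$, and coefficients $O(\delta)$ on $y_3,\dots,y_{d-1},s^2$.

Since $Q(e_1,e_2)\neq0$, the map
$$\xi\mapsto(\xi_3,\dots,\xi_{d-1},Q(\xi))/|\xi_2|$$
on the unit sphere is a local diffeomorphism at $e_2$ and at $-e_2$, and it sends both points to $0$. We can therefore choose $\xi_x$ near $\mp e_2$, together with $w_x$, $b_x$ and $\theta_x>0$, so that $H_x=\theta_xG_x-\xi_{x,1}y_1$. It follows that
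$$H_x-\min(H_{a_+},H_{a_-})=\theta_x\widetilde G_x,\qquad\widetilde G_x=G_x+\omega_x|y_1|,\tag{9}$$
where $\omega_x>0$ depends on the sign of $y_1$.

Property 1 holds because the polytope $\{G\ge0\}$ is bounded. Property 2 follows from (8) and (9), if $\delta\le1/(10j)$.

**The facets of $\Delta$.** Call *basic* the entries $(1,2)$ and $(i,1)$ for $i\ge2$. There is one in each row, so the non-basic variables are coordinates on $\mathcal A$. Choose each $v_l$ non-basic. Let $G^0$ be the array whose non-basic entries vanish. Then $W(G^0)=(r-1)/r^2>\varepsilon$.

To omit $v_l$, set $y_1=0$ and follow the segment from $G^0$ to the array concentrated in column $l$, where $W=0$. The function $W$ is concave, so it crosses $\varepsilon$ with nonzero derivative at an interior point. There the vanishing variables are exactly the non-basic ones outside column $l$.

To omit $a_-$ or $a_+$, let $y_1$ be positive or negative respectively, and keep $\widetilde G_x=0$ for all non-basic $x$. This is a ray from $G^0$ along which the basic $\widetilde G_x$ are positive. Along it,
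$$W=\tfrac14+\frac1r\sum_{i,l}(l-1)(l-2)G_{il}-(m_1-\tfrac32)^2=\tfrac14-\gamma|y_1|-(m_1-\tfrac32)^2$$
for some $\gamma>0$. So $W$ again crosses $\varepsilon$ with nonzero derivative, at a point where $1\le m_1\le2$.

In both situations, $W$ and the vanishing $\widetilde G_x$ have independent differentials. We can thus move slightly within $\{W=\varepsilon\}$ to make the unwanted ones positive. This proves Property 3. ∎

### 3.2 Back to the sample

**Theorem 2.** *Assume (C). Let $6\le j\le d$ and $r=\lceil d/(j-1)\rceil$, and suppose $4(r+2)<d$. There is $c>0$ such that, with probability tending to one,*
$$\beta_j(T)\ge\beta_j(S)+cN^{1-4(r+2)/d}.$$

*Proof.* We now use charts of scale $h=N^{-1/d}$, keeping the event $\mathcal G$ of Section 2.

*Stability.* Place the $n=d+r+2$ sites of Lemma 6 according to (7). Allow the following to vary in small fixed neighbourhoods:

- the parameters $(\xi_x,w_x,b_x)$;
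- the base point $o$;
- the centre, radius and axis of the unit $(d-2)$-sphere used in (7).

For large $N$, the rescaled differences of squared distances stay uniformly close to those of the model on bounded sets. Regular zeros persist under such perturbations, by Brouwer's theorem. So every facet of $\Delta$ is the set of nearest sites, among these $n$, of a point with $|z|\le1/4$.

Now consider a point with $|z|\le20$ for which both $a_\pm$ are nearest among these sites. Property 1 forces it to lie within $O(\eta)$ of the axis, so $(y,s)$ is bounded. By Property 2 and compactness, $|z|\le1/4$ and some column contains no nearest site.

Fix finitely many small disjoint balls in the annulus $4<|x|<5$, in sufficiently many directions. Call the chart *successful* if the sites in $B(0,5)$ are exactly such an $n$-tuple and one site in each small ball.

On $\mathcal G$, the cells of $a_\pm$ lie in $|z|=O(\ln N)$, where $c(z,x)=|z-x|^2+o(1)$. The sites in the annulus then confine these cells to $|z|\le20$. No site outside the $n$-tuple is nearest to a point with $|z|\le1/4$. So on $\mathcal G$, a successful chart has two properties:

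- $\partial\Delta\subset T$;
- every simplex of $T$ containing $a_+$ and $a_-$ consists of sites of the $n$-tuple, and misses a column.

*Independent holes.* Define an alternating $j$-cochain by giving the value $1$ to $(a_+,a_-,x_1,\dots,x_{j-1})$ whenever $x_l$ lies in column $l$ for each $l$, and $0$ to simplices of other types.

Its coboundary vanishes. Indeed, a $(j+1)$-simplex with such a face cannot meet column $j$. It therefore has two vertices in one column, and their contributions cancel.

This cocycle takes the value $\pm1$ on $\partial\Delta$, and $0$ on the corresponding cycles of disjoint charts. The classes $[\partial\Delta]$ of disjoint successful charts are thus independent. They lie in the kernel of $\psi_*$, because their images lie in small balls. Since $\psi_*$ is onto, $\beta_j(T)-\beta_j(S)$ is at least their number.

*Counting.* For a fixed $(d-2)$-sphere, the allowed $n$-tuples have volume of order $\eta^{2n}$. By Property 1, the $\xi_x$ affinely span $\nu^\perp$, so a tuple determines its sphere up to $O(\eta)$. These spheres form a family of dimension $2d$. The allowed tuples therefore have volume at least $c\eta^{2n-2d}=cN^{-4(r+2)/d}$.

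Take of order $N$ disjoint chart balls $B(0,5)$ near $o$. For a Poisson sample of mean size $N$, they are successful independently, each with probability at least $cN^{-4(r+2)/d}$. Chernoff's bound gives the required number of successes, except with probability $\exp(-cN^{1-4(r+2)/d})$. Conditioning on exactly $N$ points multiplies this by $O(\sqrt N)$. ∎

**Corollary.** *Let $d\ge57$, assume (C), and let $0\le j\le d$. Then $\beta_j(T)\to\beta_j(S)$ in probability if and only if $j\le5$. For $j\ge6$, $\beta_j(T)\to\infty$ in probability, and with probability tending to one,*
$$N^{1-\frac4{j-1}-\frac{12}d}\le\beta_j(T)-\beta_j(S)\le N^{1-\frac4{j-1}+\frac1d}.$$

*Proof.* For $j\ge6$ and $d\ge57$ we have $4(r+2)\le8+4(d+4)/5<d$. Also $r+2<3+d/(j-1)$. Apply Theorems 1 and 2. ∎

## 4 Some examples

**Riemannian manifolds.** If (C) fails, any two tangent planes sharing a line have the same curvature. The curvature is then constant at each point, and hence constant by Schur's theorem. So the Corollary covers every manifold of non-constant sectional curvature in dimension at least $57$.

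**Hypersurfaces.** A compact connected hypersurface other than a round sphere has a non-umbilic point. There, the $\nu$ for which $\mathrm{II}$ is not scalar on $\nu^\perp$ form a nonempty open set, and those with $\mathrm{II}(\nu,\nu)\ne0$ are dense. Hence (C) holds.

For instance, take a non-round ellipsoid of dimension $100$. With probability tending to one, $T$ is $5$-connected, while $\beta_6(T)$ lies between $cN^{0.12}$ and $N^{0.21}$.

**The round sphere.** This is the test case simulated in [1]. Once the sample lies in no hemisphere, $T$ is almost surely the boundary of its convex hull, and all Betti numbers are correct. So (C) cannot be dropped.

## 5 Conclusions and perspectives

For $d\ge7$, a random Delaunay complex recovers homology and homotopy groups up to degree $5$. For $d\ge57$ and under (C), it recovers no Betti number of degree $6$ to $d$.

The same conclusions hold after restricting $T$ by the $k$-nearest-neighbour graph, as in [1], when $k\ge C\ln N$ with $C$ large enough. On $\mathcal G$, this restriction removes no edge.

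Three questions are left open.

- The dimension $57$ comes from our construction. What is the first dimension in which $\beta_6$ fails?
- The exponent of $\beta_j(T)$ is determined up to $O(1/d)$. What is its exact value?
- The complex $T$ uses the manifold. Is there a similar dimension-free threshold for the complex of [1], which uses local PCA instead?
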